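# Variance Reduction by Replay: One Gradient per Sample and No Gradient Table

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods for finite sums pay for their speed in one of two ways. SVRG and its shuffled versions evaluate two gradients per sample, while SAGA and its relatives store a gradient for every sample. With one gradient per sample and room for only a few vectors, the best known guarantee is the $\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ epochs of accelerated gradient descent, where $\kappa$ is the condition number. We show that this is not optimal. First, under Shuffle-Once or Random Reshuffling in the big data regime, we give a method that evaluates one gradient per sample, stores $\tilde{\mathcal O}(d)$ bits, and needs $\mathcal O(\kappa^{2/5}\log^2\kappa\log\frac1\varepsilon)$ epochs. Second, if the objective has a Lipschitz Hessian, then after an initial phase each halving of the error takes $\mathcal O(\log\kappa)$ epochs. Third, no method that stores a constant number of linear combinations of gradients can beat $\sqrt\kappa$. Finally, no method with $\tilde{\mathcal O}(d)$ bits can beat $\kappa^{1/3}$ in general, up to logarithms. Our method uses one epoch to rehearse the next on pure noise, and keeps only a short hash of each rehearsed step.

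## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa=L/\mu$. The data are read in epochs, each of which visits every $f_i$ once. Random Reshuffling (RR) draws a new uniform permutation for each epoch. Shuffle-Once (SO) draws one and keeps it.

**Variance reduction.** Malinovsky, Sailanbayev and Richtárik (2021) explain shuffled SVRG through linear perturbations. Adding $\langle a_i,x\rangle$ to $f_i$, with $\sum_i a_i=0$, leaves $f$ unchanged. The choice $a_i=\nabla f(y)-\nabla f_i(y)$ makes the gradient noise vanish as the control vector $y$ approaches the solution.

**Two gradients or a table.** To use this perturbation, a method must know $\nabla f_i(y)$ when it visits $f_i$. It can recompute this vector, as in SVRG (Johnson & Zhang, 2013), AVRG (Ying et al., 2020), $k$-SVRG (Raj & Stich, 2018) and the methods of Medyakov et al. (2025). Alternatively, it can store old gradients, as in SAGA (Defazio et al., 2014) and Prox-DFinito (Huang et al., 2021). Malinovsky et al. weigh exactly these two costs when they compare RR-SVRG with RR-SAGA. We ask whether a method that pays neither can gain anything from the finite-sum structure.

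**Why this looks impossible.** An adversary can use the same perturbations. If the $a_i$ are large and random, a single gradient reveals almost nothing, and the noise cancels only when the epoch is complete. An epoch then appears to be worth one full gradient. That would make Nesterov's method optimal.

Earlier limits on variance reduction concern the number of oracle calls (Woodworth & Srebro, 2016) or access to the sample index (Arjevani, 2017). Our memory model follows work on a single nonsmooth convex function (Woodworth & Srebro, 2019; Marsden et al., 2022; Menart et al., 2026). Plain RR needs neither a table nor a second gradient, but its complexity is polynomial in $1/\varepsilon$ (Mishchenko et al., 2020; Liu, 2026).

## 2 Contributions

Call a method *single-call* if it evaluates one gradient per visit. Table 1 summarizes our results.

⋄ **Beating accelerated gradient descent.** Replay-SVRG is single-call, stores $\tilde{\mathcal O}(d)$ bits, and needs $\mathcal O(\kappa^{2/5}\log^2\kappa)$ epochs per halving of the error (Theorem 1). To our knowledge, it is the first method with these resources to improve on $\sqrt\kappa$ for general smooth convex losses in high dimension.

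⋄ **Lipschitz Hessians.** If $\nabla^2f$ is Lipschitz, the polynomial dependence on $\kappa$ is confined to an initial phase (Theorem 2). After it, the method matches the classical SVRG rate up to a factor $\log\kappa$.

⋄ **Lower bounds.** Methods that store $M$ linear combinations of gradients need $\Omega(\sqrt\kappa/M)$ epochs (Theorem 3), so a nonlinear use of memory is essential. Arbitrary methods with $S\ge d$ bits need $\Omega(\kappa^{1/3}d/S)$ epochs (Theorem 4). Both bounds hold even if the data order is known in advance.

**Table 1.** Epochs per halving of the error. "i.i.d." means sampling with replacement.

| Algorithm | Calls per visit | Memory | Epochs | Citation |
|---|---|---|---|---|
| SVRG (i.i.d.) | 2 | $\mathcal O(d)$ | $\mathcal O(1+\kappa/n)$ | Johnson & Zhang (2013) |
| RR-SVRG, $n\gtrsim\kappa$ | 2 | $\mathcal O(d)$ | $\mathcal O(\kappa)$ | Malinovsky et al. (2021) |
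| SAGA (i.i.d.) | 1 | $\mathcal O(nd)$ | $\mathcal O(1+\kappa/n)$ | Defazio et al. (2014) |
| Prox-DFinito | 1 | $\mathcal O(nd)$ | $\mathcal O(\kappa)$ | Huang et al. (2021) |
| Accelerated GD | 1 | $\mathcal O(d)$ | $\mathcal O(\sqrt\kappa)$ | Nesterov (2004) |
| **Replay-SVRG** | 1 | $\tilde{\mathcal O}(d)$ bits | $\mathcal O(\kappa^{2/5}\log^2\kappa)$ | Theorem 1 |
| **Local phase, Lipschitz Hessian** | 1 | $\tilde{\mathcal O}(d)$ bits | $\mathcal O(\log\kappa)$ | Theorem 2 |
| Any span method | 1 | $\mathcal O(1)$ vectors | $\Omega(\sqrt\kappa)$ | Theorem 3 |
| Any method | 1 | $\tilde{\mathcal O}(d)$ bits | $\tilde\Omega(\kappa^{1/3})$ | Theorem 4 |

We do not close the gap between the exponents $1/3$ and $2/5$. Our bounds count gradient calls and stored bits, and not arithmetic: the encoder and decoder below use exhaustive search. Theorem 1 needs $n\gtrsim\kappa^{6/5}$ up to logarithms. Under RR, the method must be able to look up the next epoch's permutation.

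## 3 Description of Algorithms

The method works in stages, each of which halves a known bound on $f-f_*$. Within a stage we rescale so that $L=1$ and this bound equals $1$. Then $\mu=1/\kappa$. Define

$$F(x)=\mathbb E f(x+\zeta),\qquad \zeta\sim\mathcal N(0,\sigma^2I),\qquad \sigma^2=\frac1{4d}.$$

One epoch gives the *estimate* $\frac1n\sum_i\nabla f_i(x+\zeta_i)$ of $\nabla F(x)$, where the $\zeta_i$ are fresh copies of $\zeta$. A parameter $\iota$ bounds the tolerated error of such estimates.

Both the inner and the outer loop use Nesterov's recursion. For an $\ell$-smooth, $\nu$-strongly convex function, set $\gamma=1/(2\ell)$, $\tau=\sqrt{\gamma\nu}$ and $K=\lceil80/\tau\rceil$. Starting from $w_{-1}=w_0$, let

$$x_t=w_t+(1-\tau)(w_t-w_{t-1}),\qquad w_{t+1}=x_t-\gamma g_t,\qquad \bar w=\frac1K\sum_{t=0}^{K-1}w_t,\tag{2}$$

where $g_t$ approximates the gradient at $x_t$.

### 3.1 Rehearsal and replay

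A *local problem* is a function $G(x)=F(x)+\frac\omega2\|x\|^2+\langle q,x\rangle$, up to a constant, with known $\omega\in[0,1]$ and $q$. For it we use (2) with $\ell=2$ and $\nu=\max\{\omega,\mu\}$, and we set $b=9K$.

We need $K$ batches of $b$ indices that arrive one after another in each of two consecutive epochs.

- Under SO, take the next $Kb$ positions of the permutation that no earlier batch has used.
- Under RR, cut both epochs into $K$ blocks of $\lfloor n/K\rfloor$ positions. Batch $t$ consists of the first $b$ indices, in the order of the first epoch, that lie in block $t$ of both.

Answers at other visits are ignored. If batch $t$ is $i_{t,1},\dots,i_{t,b}$, put

$$\Gamma_t(x)=\frac1b\sum_{k=1}^b\nabla f_{i_{t,k}}(x+\zeta_{t,k}),\qquad \zeta_{t,k}\sim\mathcal N\big(0,(1-\tfrac1b)\sigma^2I\big).$$

The $\zeta_{t,k}$ are independent, and the same ones are used in both epochs. For $u=(u',u'')\in\mathbb R^{2d}$, define

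$$X(u)=u'+(1-\tau)(u'-u''),\qquad \Psi_t(u)=\Big(X(u)-\gamma\big[\omega X(u)+\Gamma_t(y+X(u))\big],\ u'\Big).$$

Choose $s$ so that $X$ maps $\mathcal N(0,s^2I_{2d})$ to $\mathcal N(0,\frac{\sigma^2}bI_d)$. Then $s^2\ge\sigma^2/(5b)$.

The maps Enc and Dec are those of Lemma 1, with fresh randomness for each $t$. Enc returns a codeword near its input, together with a short tag. Dec recovers that codeword from the tag and a nearby input.

> **Algorithm 1: Replay round.** Input: local problem $G$, control vector $y$.
>
> 1. *First epoch.* Compute an estimate $\hat g$ of $\nabla G(y)$. Draw $m_0\sim\mathcal N(0,s^2I_{2d})$.
> 2. *Second epoch (rehearsal).* For $t=0,\dots,K-1$, compute $h_t=\Psi_t(m_t)$, $(c_t,\mathrm{tag}_t)=\mathrm{Enc}(h_t)$ and $m_{t+1}=h_t-c_t$. Keep only the tags and $\sum_{t<K}m_t'$.
> 3. *Third epoch (replay).* Set $r_0=m_0$. For $t=0,\dots,K-1$, compute $\tilde h_t=\Psi_t(r_t)-(\gamma\hat g,0)$ and $r_{t+1}=\tilde h_t-\mathrm{Dec}(\tilde h_t,\mathrm{tag}_t)$.
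> 4. Return $y+\frac1K\sum_{t<K}(r_t'-m_t')$.

> **Algorithm 2: Local solver.** Input: local problem $G$, point $y$.
>
> 1. Starting from $y$, apply Algorithm 1 successively $J=\lceil\log_4(\nu^3/\iota^2)\rceil$ times.
> 2. Estimate $\nabla G$ at the resulting point. If the estimate has norm at most $C_0\iota/\sqrt\nu$, return the point. Otherwise make a new attempt from $y$.

Here $C_0$ is an absolute constant.

### 3.2 Replay-SVRG

The local solver can travel only a short distance. We therefore embed it in an accelerated proximal point method, whose proximal steps are short on average. Let $\lambda=\kappa^{-1/5}$ and $G_\nu=F+\frac\nu2\|\cdot-x\|^2$.

> **Algorithm 3: One stage of Replay-SVRG.** Input: $w_0$.
>
> Run (2) with $\ell=\lambda$, strong convexity parameter $\mu/2$, and $g_t=\lambda(x_t-\mathrm{Prox}(x_t))$. Return $\mathrm{Prox}(\bar w)$.
>
> *Procedure* $\mathrm{Prox}(x)$:
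>
> 1. Set $\nu=1$. Starting from $x$, make $\mathcal O(\log\kappa)$ steps of gradient descent on $G_1$, with estimated gradients and stepsize $1/2$. Call the result $y$.
> 2. While $\nu>\lambda$, replace $\nu$ by $\max\big\{\lambda,\ \frac\nu2,\ \nu-\frac{\nu^{3/2}}{8\|y-x\|}\big\}$, and then replace $y$ by the output of Algorithm 2 on $(G_\nu,y)$.
> 3. Return $y$.

## 4 Assumptions and Notation

We write $x_*$ for the minimizer of $f$, $f_*=f(x_*)$, and $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. The letters $C$ and $c$ denote large and small absolute constants, which may change between uses.

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex, with $\kappa\ge3$. The method knows $L$, $\mu$, a bound $\Delta\ge f(0)-f_*$, and a number $\Lambda\ge1$ such that $\|\nabla f_i(0)\|\le\Lambda\sqrt{L\Delta}$ for all $i$.

The number $\Lambda$ affects only the word length. An *$\varepsilon$-solution* is a point with $f(x)-f_*\le\varepsilon\Delta$. Tildes hide logarithms of $n,d,\kappa,\Lambda$ and $1/\varepsilon$.

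**Definition 1 (single-call method with $S$ bits).** The method has a state in $\{0,1\}^S$, a clock, and a read-only random tape that also determines the permutations. At a visit to $f_i$, it chooses $x$ as a function of these, receives $\nabla f_i(x)$, and updates its state. Its output is a function of the final state and the tape. All these functions may be arbitrary measurable maps.

**Definition 2 (span method with $M$ vectors).** The method enters each epoch with a subspace of dimension at most $M$, initially $\{0\}$. It makes one query per visit, in the span of this subspace and the earlier answers of the epoch. At the end of the epoch it keeps a subspace of that span, of dimension at most $M$. Its output lies in the last subspace. All coefficients may depend arbitrarily on $f_1,\dots,f_n$.

Definition 2 covers shuffled SGD, momentum methods and accelerated GD with $M=\mathcal O(1)$. It covers SAGA and Finito with $M=\mathcal O(n)$.

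## 5 Variance Reduction via Replayed Perturbations

SVRG subtracts the control gradient in full, which requires knowing all of it. We subtract only a coarse approximation, the codeword $c_t$. The codeword need not be stored, because the replay produces a vector close to the rehearsed one, and a few bits then identify it.

**Lemma 1.** Let $s,R>0$ and $p\in(0,\frac12)$. There are maps Enc and Dec on $\mathbb R^{2d}$, sharing randomness and using tags of $\mathcal O(R^2/s^2+\log\frac1p)$ bits, with the following properties. For any fixed $h,\tilde h$, let $(c,\mathrm{tag})=\mathrm{Enc}(h)$.

1. The remainder $h-c$ has law $\mathcal N(0,s^2I)$.
2. If $\|\tilde h-h\|\le R$, then $\mathrm{Dec}(\tilde h,\mathrm{tag})=c$ with probability at least $1-p$.

Lemma 1 is known. It is a one-shot form of Wyner–Ziv coding (Wyner & Ziv, 1976; Braverman & Rao, 2011; Li & Anantharam, 2021), and we include a proof for completeness.

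The remainder $m_{t+1}=h_t-c_t$ can be much larger than the progress of the method. However, it is the same in both epochs, so it cancels in step 4. It is also exactly Gaussian, so it becomes part of the smoothing that defines $F$. Our core lemma makes this precise.

**Lemma 2.** Suppose that in Algorithm 1 the decoder is replaced by the true codeword $c_t$, and that $\|\hat g-\nabla G(y)\|\le\iota/2$. Then $r_t-m_t=(w_t-y,\ w_{t-1}-y)$, where $w_t$ follows (2) from $w_0=y$, and the output is $\bar w$. Moreover, $g_t=\nabla G(x_t)+\xi_t+e_t$, where

$$\|e_t\|\le\iota,\qquad \mathbb E_t\xi_t=0,\qquad 3\gamma\,\mathbb E_t\|\xi_t\|^2\le\frac{D_G(w_t,x_t)+\delta_t+\delta_0}{K}.\tag{3}$$

Here $\delta_t=G(w_t)-\min G$, and $\mathbb E_t$ is conditional expectation for a filtration to which $w_t$ is adapted.

The two epochs therefore perform $K$ accelerated, variance-reduced steps, although the iterates $w_t$ are never in memory.

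The exponent $2/5$ comes from the following count. If the iterates move a distance $R$, the $K$ tags take about $dK^2R^2$ bits, so we can afford $R\approx1/K$. With $\lambda\approx K^{-2}$, the outer loop makes $\sqrt\kappa/K$ proximal steps, of mean squared length $K^3/\sqrt\kappa$. Equating this with $R^2$ gives $K=\kappa^{1/10}$ and $\kappa^{2/5}$ steps.

Computing on top of unknown contents and subtracting them later resembles catalytic computation (Buhrman et al., 2014). Gaussian smoothing with acceleration appears in Duchi et al. (2012). Our handling of variance follows Lan (2012) and Allen-Zhu (2017). Exploiting short proximal steps follows Monteiro & Svaiter (2013) and Carmon et al. (2020).

## 6 Convergence Analysis

### 6.1 Convergence Analysis of Replay-SVRG

#### 6.1.1 Strongly convex objectives

**Theorem 1.** Let Assumption 1 hold, let $\varepsilon\le\frac12$, and let $n\ge C\kappa^{6/5}\log^4\kappa\,\log^2\frac1\varepsilon$. Under SO or RR, Replay-SVRG is a single-call method with

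$$S=\mathcal O\Big((d+\kappa^{1/10})\log\frac{nd\kappa\Lambda}{\varepsilon}\Big)$$

bits. With probability at least $2/3$, it returns an $\varepsilon$-solution within

$$T=\mathcal O\Big(\kappa^{2/5}\log^2\kappa\,\log\frac1\varepsilon\Big)$$

epochs.

Neither $T$ nor the condition on $n$ involves the dimension or the gradient variance at the optimum.

#### 6.1.2 Objectives with Lipschitz Hessian

Close to the solution, the local solver can compute a scaled-down Newton step, which we then scale back up.

**Theorem 2.** Let Assumption 1 hold, let $\nabla^2f$ be $L_2$-Lipschitz, let $\varepsilon\le\frac12$, and let $n\ge C\kappa^6\log^2\frac\kappa\varepsilon$. Under SO or RR, there is a single-call method with $\tilde{\mathcal O}(d+\sqrt\kappa)$ bits that returns an $\varepsilon$-solution with probability at least $2/3$ within

$$T=\mathcal O\Big(\kappa^{2/5}\log^2\kappa\,\log\Big(2+\frac{L_2^2\Delta}{\mu^3}\Big)+\log\kappa\,\log\frac\kappa\varepsilon\Big)$$

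epochs.

### 6.2 Lower Bounds

In both hard instances, the $f_i$ are $\mu$-strongly convex and differ only by linear perturbations. The number $\Lambda$ is polynomial in $n,d,\kappa$.

**Theorem 3.** Let $\kappa\ge10^5$ and $d\ge n+\sqrt\kappa$. There is an instance on which every span method with $M\ge1$ vectors needs $T\ge c\sqrt\kappa/M$ epochs to find a $\frac14$-solution, whatever the permutations.

**Theorem 4.** Let $\kappa\ge10^5$ and $d\ge C\kappa^2\log(n\kappa)$. Fix any distribution of the permutations. For every single-call method with $S$ bits that runs for

$$T<\frac{c\,\kappa^{1/3}}{1+S/d}$$

epochs, there is an instance on which it finds a $\frac14$-solution with probability less than $1/2$.

**Corollary 1.** Let $n$ and $d$ be sufficiently large polynomials in $\kappa$, and consider the worst-case number of epochs needed for a $\frac14$-solution. For single-call methods with $\tilde{\mathcal O}(d)$ bits, its optimal exponent in $\kappa$ lies in $[\frac13,\frac25]$. For span methods with $\tilde{\mathcal O}(1)$ vectors, it equals $\frac12$.

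## 7 Conclusion

A second gradient and a gradient table are not the only ways to reduce variance. When part of the data order recurs, one epoch can act as the control variate for the next, and hashes are enough to connect the two. The gain over accelerated GD is polynomial, and Theorem 4 shows that some polynomial dependence on $\kappa$ must remain. The exact exponent, an efficient decoder, and the case of permutations revealed only online are open.

# Appendix

## A Basic Facts

**(F1)** If $\phi$ is convex and $1$-smooth, then $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2D_\phi(x,y)$. If $G$ is $\ell$-smooth and $\nu$-strongly convex with minimizer $x_G$, then

$$\max\Big\{\frac{\|\nabla G(x)\|^2}{2\ell},\ \frac\nu2\|x-x_G\|^2\Big\}\le G(x)-\min G\le\frac{\|\nabla G(x)\|^2}{2\nu}.$$

**(F2)** The function $F$ is $1$-smooth and $\mu$-strongly convex, and $f\le F\le f+\frac18$.

**(F3)** Let $p_\nu(x)$ minimize $F+\frac\nu2\|\cdot-x\|^2$, and let $F_\nu(x)$ be the minimum value. The distance $\|p_\nu(x)-x\|$ is nonincreasing in $\nu$. For $\lambda\ge\mu$, the function $F_\lambda$ is $\lambda$-smooth and $\frac\mu2$-strongly convex. It satisfies $F_\lambda\le F$, $\min F_\lambda=\min F$, and $\nabla F_\lambda(x)=\lambda(x-p_\lambda(x))$.

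**(F4)** A nonnegative supermartingale started at $Z_0$ ever reaches $A$ with probability at most $Z_0/A$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. If $v$ is uniform on the unit sphere of $\mathbb R^k$, then $\Pr(\langle v,x\rangle>t\|x\|)\le e^{-kt^2/2}$.

## B Momentum with Inexact Gradients

**Lemma 3.** Let $G$ be $\ell$-smooth and $\nu$-strongly convex. Run (2) with $g_t=\nabla G(x_t)+\xi_t+e_t$ satisfying (3), and put $\Theta=9\delta_0+C\iota^2/\nu$. Then

$$\mathbb E\,G(\bar w)-\min G\le\frac\Theta{40},\qquad \sum_{t<K}\mathbb E\|\nabla G(x_t)\|^2\le16\ell\Theta,\qquad \Pr\Big(\max_{t\le K}\|w_t-w_0\|>R\Big)\le\frac{8\Theta}{\nu R^2}.$$

If $\xi_t\equiv0$, the first two bounds hold without expectations.

*Proof.* Let $z_t=w_{t-1}+(w_t-w_{t-1})/\tau$. Then $z_0=w_0$ and

$$x_t=(1-\tau)w_t+\tau z_t,\qquad z_{t+1}=z_t-\tfrac\gamma\tau g_t,\qquad w_{t+1}=(1-\tau)w_t+\tau z_{t+1}.$$

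Write $\nabla_t=\nabla G(x_t)$ and $\Phi_t=\delta_t+\frac\nu2\|z_t-x_G\|^2$. Smoothness, the identity $\tau^2=\gamma\nu$, and convexity give, in turn,

$$G(w_{t+1})\le G(x_t)-\gamma\langle\nabla_t,g_t\rangle+\tfrac\gamma4\|g_t\|^2,$$

$$\tfrac\nu2\|z_{t+1}-x_G\|^2=\tfrac\nu2\|z_t-x_G\|^2-\tau\langle g_t,z_t-x_G\rangle+\tfrac\gamma2\|g_t\|^2,$$

$$G(x_t)-\tau\langle\nabla_t,z_t-x_G\rangle\le(1-\tau)G(w_t)+\tau G(x_G)-(1-\tau)D_G(w_t,x_t).$$

By Young's inequality,

$$\tfrac34\|g_t\|^2-\langle\nabla_t,g_t\rangle\le-\tfrac18\|\nabla_t\|^2+3\|\xi_t\|^2+3\iota^2,\qquad \tau\iota\|z_t-x_G\|\le\frac{\Phi_t}K+\frac{K\gamma\iota^2}2.$$

Add the three relations and apply these bounds, (3), and $1/K\le\min\{\tau/2,1-\tau\}$. This gives

$$\mathbb E_t\Phi_{t+1}\le(1+\tfrac1K)\Phi_t-Q_t+B,\qquad Q_t=\tfrac\tau2\delta_t+\tfrac\gamma8\|\nabla_t\|^2,\qquad B=\tfrac{\delta_0}K+K\gamma\iota^2.$$

With $\alpha=(1+1/K)^{-1}$, the process

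$$Z_t=\alpha^t\Phi_t+\sum_{k<t}\alpha^{k+1}Q_k+(K-t)B,\qquad t\le K,$$

is therefore a nonnegative supermartingale. Since $\Phi_0\le2\delta_0$ and $K^2\gamma\le81^2/\nu$, we have $3Z_0\le\Theta$. Also $\alpha^K\ge1/3$. Hence $\sum_t\mathbb EQ_t\le\Theta$, which gives the first two claims because $\tau K\ge80$.

By (F4), $\Pr(\max_t\Phi_t\ge A)\le\Theta/A$. Each $w_t$ is a convex combination of $z_0,\dots,z_t$, so $\|w_t-w_0\|^2\le8\max_k\Phi_k/\nu$. This gives the third claim. If $\xi_t\equiv0$, then $Z_t$ is nonincreasing along every path. ∎

## C Proof of Lemma 1

The shared randomness is a unit-intensity Poisson process on $\mathbb R^{2d}\times(0,\infty)$. Each of its points carries an independent uniform $k$-bit tag. Let $\varphi$ be the density of $\mathcal N(0,s^2I)$, and define the *$h$-score* of a point $(c,t)$ as $t/\varphi(c-h)$. Enc selects the point with the smallest $h$-score. Dec selects, among the points with the given tag, the one with the smallest $\tilde h$-score.

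By the mapping theorem, the pairs (location, $h$-score) form a Poisson process of intensity $\varphi(c-h)\,dc\,du$. So the selected location has law $\mathcal N(h,s^2I)$, and its score $E$ is standard exponential. This proves the first claim.

The $\tilde h$-score of the selected point is $Ee^Z$, where $Z\sim\mathcal N(\chi/2,\chi)$ and $\chi=\|h-\tilde h\|^2/s^2\le R^2/s^2$. Let $l=\log(3/p)$. With probability at least $1-2p/3$, we have both $E\le l$ and $Z\le\chi/2+\sqrt{2\chi l}\le\chi+l$. The score is then at most $U=l\exp(R^2/s^2+l)$.

The expected number of points with $\tilde h$-score at most $U$ is $U$. The selection does not depend on the tags, so another such point shares the selected tag with probability at most $U2^{-k}$. Take $k=\lceil\log_2(3U/p)\rceil$. ∎

## D Proof of Lemma 2

**Rounding.** All stored numbers are multiples of $\iota/(C\kappa^2d)$. Each oracle answer is rounded on arrival, so sums are exact and do not depend on the order of their terms. In Algorithm 1 we round $m_0$, $h_t$ and $\tilde h_t$, and we round each codeword just before subtracting it. Other vectors are rounded when they are stored.

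**The recursion.** Suppose $r_t-m_t=(w_t-y,w_{t-1}-y)$, which holds for $t=0$. Then $X(r_t)-X(m_t)=x_t-y$. Both epochs subtract the same rounded codeword, so $r_{t+1}-m_{t+1}=\tilde h_t-h_t$ exactly. The second block of this difference is $w_t-y$. The first is $x_t-\gamma g_t-y$, where

$$g_t=\hat g+\omega(x_t-y)+\Gamma_t(x_t+\eta_t)-\Gamma_t(y+\eta_t)+e_t'.$$

Here $\eta_t$ is the image under $X$ of the unrounded $m_t$. The term $e_t'$ collects the rounding errors, and $\|e_t'\|\le\iota/2$ because $\Gamma_t$ is $1$-Lipschitz. Set $e_t=e_t'+\hat g-\nabla G(y)$.

**The mean.** Let $\mathbb E_t$ condition on everything up to the computation of $h_{t-1}$ and $\tilde h_{t-1}$, but not on the randomness used to encode $h_{t-1}$. For $t=0$, condition on everything before $m_0$ is drawn. This fixes $w_t$ and $x_t$.

By Lemma 1, $\eta_t$ is conditionally $\mathcal N(0,\frac{\sigma^2}bI)$, so each $\eta_t+\zeta_{t,k}$ is $\mathcal N(0,\sigma^2I)$. We take the batch indices to be independent and uniform, which Section E.1 justifies. Define

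$$\phi(i,\zeta)=\nabla f_i(x_t+\zeta)-\nabla f_i(y+\zeta).$$

Then $\Gamma_t(x_t+\eta_t)-\Gamma_t(y+\eta_t)=\frac1b\sum_k\phi(i_{t,k},\eta_t+\zeta_{t,k})$ has mean $\nabla F(x_t)-\nabla F(y)$. Hence $\mathbb E_t\xi_t=0$.

**The variance.** Given $\eta_t$, the $b$ summands are independent, so

$$\mathbb E_t\|\xi_t\|^2\le\tfrac1b\mathbb E\|\phi\|^2+\mathrm{Var}\big(\mathbb E[\phi\mid\eta_t]\big).$$

Write $\zeta$ as a sum of $b$ independent copies of $\eta_t$. The centered conditional expectations of $\phi$ given these copies are projections of $\phi$ onto mutually orthogonal subspaces, and they have equal norms. By Bessel's inequality, the last term above is at most $\frac1b\mathbb E\|\phi\|^2$.

Finally, split $\phi$ into three differences along $x_t,w_t,x_G,y$. By (F1) and $D_F\le D_G$,

$$\mathbb E\|\phi\|^2\le6\big(D_G(w_t,x_t)+\delta_t+\delta_0\big).$$

With $\gamma=\frac14$ and $b=9K$, this gives (3). ∎

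## E Analysis of Algorithms 2 and 3

### E.1 The ideal run

In the *ideal run*, all batch indices are independent and uniform, and any estimate with error above $\iota/2$ is replaced by the rounded true gradient.

**Lemma 4.** Consider at most $T\ge2$ epochs in which every local problem has $\nu\ge\nu_0$. If $n\ge C\max\{T^2/\nu_0^2,\ \iota^{-2}\log T\}$, the real and ideal runs can be coupled to agree with probability at least $0.9$.

*Proof.* Before rounding, the error of an estimate has mean square at most $1/(4n)$. Its norm is $n^{-1/2}$-Lipschitz in $(\zeta_1,\dots,\zeta_n)$. By (F4), all estimates have error at most $\iota/2$ with probability at least $0.95$.

The estimates do not depend on the permutations, which therefore enter only through the batch indices. There are at most $P=CT/\nu_0$ of these. Under SO, they are drawn without replacement, so their law is within total variation distance $P^2/n$ of independent sampling.

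Under RR, the overlap of two blocks is hypergeometric, with mean at least $n/(4K^2)\ge2b$. By Chebyshev's inequality, it is smaller than $b$ with probability at most $16K^2/n$. If no overlap is too small, invariance under relabeling shows that the indices of a round form a uniform sequence of distinct elements. Summing over rounds, the total discrepancy is again $\mathcal O(P^2/n)$. ∎

From now on we analyze the ideal run.

Registers hold numbers of magnitude at most $(nd\kappa\Lambda/\varepsilon)^C$, so a word has $\mathcal O(\log(nd\kappa\Lambda/\varepsilon))$ bits. An overflow aborts the current attempt of Algorithm 2, or the whole run if it occurs outside an attempt. The outer iterates are polynomially bounded by the proof of Lemma 3. While the inner iterates stay bounded and decoding is correct, an overflow therefore requires a Gaussian vector of polynomially large norm. For large $C$, this has probability at most $1/(100T)$ per epoch.

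### E.2 The local solver

**Lemma 5.** Let $G$ be a local problem with $\|\nabla G(y)\|\le\nu^{3/2}$, and let $c\kappa^{-3}\le\iota<\nu^{3/2}$. Algorithm 2 returns a point with $\|\nabla G\|\le2C_0\iota/\sqrt\nu$, after $\mathcal O(\log\kappa)$ epochs in expectation. It stores $\mathcal O(1)$ vectors and $\mathcal O(d+\nu^{-1/2}\log\kappa)$ bits of tags.

*Proof.* First consider an attempt that uses the true codewords. Let $\delta^{(j)}$ be the value of $G-\min G$ after $j$ rounds. By (F1), $\delta^{(0)}\le\nu^2$.

The function $\sqrt{G-\min G}$ is $1$-Lipschitz, so rounding the output of a round turns a gap $\delta$ into at most $\frac{10}9\delta+\iota^2$. Lemmas 2 and 3 then give

$$\mathbb E\delta^{(j+1)}\le\tfrac14\mathbb E\delta^{(j)}+C\iota^2/\nu,\qquad\text{hence}\qquad \mathbb E\delta^{(j)}\le4^{-j}\nu^2+C\iota^2/\nu.$$

In particular, $\mathbb E\delta^{(J)}\le C\iota^2/\nu$. By Markov's inequality and (F1), the final test is passed with probability at least $7/8$ if $C_0$ is large enough.

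For $j<J$ we have $\iota^2/\nu\le4^{-j}\nu^2$. So the values of $\Theta$ in the $J$ rounds have expected sum at most $C\nu^2$. By Lemma 3, with probability at least $7/8$, every round satisfies $\|w_t-w_0\|\le R$ for all $t$, where $R=C\sqrt\nu$. In that case $\|\tilde h_t-h_t\|\le2R$ throughout.

Use Lemma 1 with radius $2R$ and $p=1/(8JK)$. The pair $(h_t,\tilde h_t)$ is independent of the randomness used to encode $h_t$. So the probability that decoding fails at some step with $\|\tilde h_t-h_t\|\le2R$ is at most $1/8$. Until the first failure, the actual attempt coincides with the one just analyzed.

Allowing for overflow, each attempt is accepted with probability at least $1/2$. It takes $3J+1=\mathcal O(\log\kappa)$ epochs. Every accepted point satisfies the claimed bound, because the estimates are accurate.

Finally, $s^2\ge1/(20db)$, $b=9K$ and $K=\mathcal O(\nu^{-1/2})$. The tags of one round therefore take

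$$\mathcal O\big(K(R^2/s^2+\log(JK))\big)=\mathcal O(\nu K^2d+K\log\kappa)=\mathcal O(d+\nu^{-1/2}\log\kappa)$$

bits. ∎

### E.3 Proof of Theorem 1

Take $\iota=c\kappa^{-3/5}$ and $\iota'=2C_0\iota/\sqrt\lambda$, with $C_0\ge2$. By the choice of $c$, we may make $\kappa\iota'^2$ as small a constant as we wish and ensure $\iota'\le\lambda^{3/2}/8$.

**Accuracy of Prox.** Let $D=\|p_\lambda(x)-x\|$. We will see that $D$ is always polynomial in $\kappa$. We claim that $\|\nabla G_\nu(y)\|\le\iota'$ at the start of each pass through the loop, and on exit.

On $G_1$, each gradient step halves the distance to the minimizer, up to an error $\iota/2$. So the claim holds after step 1. If it holds for $\nu$, the next value $\nu^+\ge\nu/2$ satisfies

$$\|\nabla G_{\nu^+}(y)\|\le\iota'+(\nu-\nu^+)\|y-x\|\le\tfrac14\nu^{3/2}\le(\nu^+)^{3/2}.$$

Lemma 5 therefore applies and restores the claim. On exit, strong convexity gives

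$$\|\lambda(x-y)-\nabla F_\lambda(x)\|\le\iota',\qquad F(y)\le F_\lambda(x)+\frac{\iota'^2}{2\lambda}.\tag{4}$$

**Cost of Prox.** By (F3), $\|y-x\|\le D+\iota'/\nu\le D+\sqrt\lambda$ throughout. There are $\mathcal O(\log\kappa)$ updates with $\nu^+\in\{\nu/2,\lambda\}$. Every other update increases $\nu^{-1/2}$ by at least $1/(16\|y-x\|)$. Rounding $\nu^+$ upward loses at most a factor two here. Since $\nu^{-1/2}\le\lambda^{-1/2}$, the number of calls to Algorithm 2 is

$$\mathcal O\big(\log\kappa+D/\sqrt\lambda\big).\tag{5}$$

**One stage.** By (4), the outer loop is (2) applied to $F_\lambda$, with $\xi_t=0$ and gradient errors at most $2\iota'$, including rounding. Its initial gap is at most $9/8$ by (F2) and (F3). So $\Theta\le11$ in Lemma 3. By (4) and (F2), the output $y$ satisfies

$$f(y)-f_*\le\frac{11}{40}+\frac{\iota'^2}{2\lambda}+\frac18<0.41.$$

The stage therefore halves the bound, with room for rounding.

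The outer loop has $K=\mathcal O(\sqrt{\lambda\kappa})=\mathcal O(\kappa^{2/5})$ steps. Their proximal distances are $D_t=\|\nabla F_\lambda(x_t)\|/\lambda$. The proof of Lemma 3 bounds each partial sum of the $D_t^2$ by $C/\lambda$, and it bounds $x_t$ before $\mathrm{Prox}(x_t)$ is called. By Cauchy–Schwarz,

$$\sum_{t<K}\frac{D_t}{\sqrt\lambda}\le\frac{C\sqrt K}\lambda=\mathcal O(\kappa^{2/5}).$$

The final call to Prox has $D^2\le1/\lambda$ by (F1). By (5), a stage thus makes $\mathcal O(\kappa^{2/5}\log\kappa)$ calls to Algorithm 2. It takes $\mathcal O(\kappa^{2/5}\log^2\kappa)$ epochs in expectation.

**All stages.** Run $\lceil\log_2\frac1\varepsilon\rceil$ stages, and stop after $T$ epochs, where $T$ is ten times the bound on the expected total. The assumption on $n$ gives the hypothesis of Lemma 4 with $\nu_0=\lambda$. The cutoff, the coupling and overflow together fail with probability at most $0.21$. The state consists of $\mathcal O(1)$ vectors and counters, plus the tags of one round. This gives the stated $S$. ∎

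### E.4 Proof of Theorem 2

Run stages as above until the bound on $f-f_*$ is at most $\max\{\varepsilon\Delta,\ \mu^3/(288L_2^2)\}$. If we are not done, strong convexity gives a known bound $\|y-x_*\|\le R\le\mu/(12L_2)$. We show how to halve $R$ in $\mathcal O(\log\kappa)$ expected epochs.

Rescale so that $L=R=1$. The Hessian is now $\frac\mu{12}$-Lipschitz. Set $\iota=c\mu^3$ and $\alpha=\mu^{3/2}/2$. In two epochs, compute $g=\nabla f(y)$ up to rounding, and an estimate $\hat g$ of $\nabla F(y)$. Note that $\|\nabla f(y)\|\le1$.

The local problem $G(x)=F(x)-\langle\hat g-\alpha g,x\rangle$ has $\nu=\mu$ and $\|\nabla G(y)\|\le\mu^{3/2}$. Lemma 5 yields $y'$ with

$$\nabla F(y')-\nabla F(y)=-\alpha\nabla f(y)+e,\qquad \|e\|\le C\iota/\sqrt\mu\le\alpha\mu/8.$$

In particular, $\|y'-y\|\le2\alpha/\mu\le1$.

Let $A\succeq\mu I$ be the average of $\nabla^2F$ over the segment $[y,y']$, and let $B$ be the average of $\nabla^2f$ over $[x_*,y]$. Then $A(y'-y)=-\alpha B(y-x_*)+e$, and

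$$\|A-B\|\le\tfrac\mu{12}\big(1+\mathbb E\|\zeta\|+1\big)\le\tfrac\mu4.$$

The point $y^+=y+(y'-y)/\alpha$ satisfies

$$\|y^+-x_*\|=\big\|A^{-1}\big[(A-B)(y-x_*)+e/\alpha\big]\big\|\le\tfrac14+\tfrac18<\tfrac12.$$

After $\mathcal O(\log\frac\kappa\varepsilon)$ halvings we have an $\varepsilon$-solution. The proof concludes as before, using Lemma 4 with $\nu_0=\mu$. ∎

## F Proofs of the Lower Bounds

### F.1 The hard function

We modify Nesterov's chain by a guard term $\rho$. Random hidden directions follow Woodworth & Srebro (2016). The guard in Section F.3 is inspired by the wall function of Bubeck et al. (2019).

Let $N\ge12$ be a multiple of $4$, and let $v_1,\dots,v_N$ be orthonormal. Put $\theta=N^{-3}$, $\beta=\mu N^2$, $u_j=\langle v_j,x\rangle$, $u_0=N$ and $v_0=0$. Define $H$ by $H(0)=0$ and $H'(t)=\min\{1,\max\{0,t\}\}$. For vectors $a_i$ with $\sum_ia_i=0$, let

$$\psi(x)=\sum_{j=1}^N\Big[H\big(u_{j-1}-u_j-1-\rho(x)\big)+\rho(x)\Big],\qquad f_i(x)=\frac\mu2\|x\|^2+\beta\psi(x)+\langle a_i,x\rangle.$$

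Write $H_j'\in[0,1]$ for the derivative of $H$ in the $j$th term. Then

$$\nabla\psi(x)=\sum_jH_j'\,(v_{j-1}-v_j)+\sum_j(1-H_j')\,\nabla\rho(x).\tag{6}$$

**Lemma 6.** Let $\rho\ge0$ be convex, $\alpha$-Lipschitz and $\alpha$-smooth. Suppose $\rho\le1/N$ at $0$ and at $x^\circ=\sum_j(N-j)v_j$. Then:

1. $\psi$ is convex and $\big((2+\alpha\sqrt N)^2+\alpha N\big)$-smooth.
2. $f(0)-f_*\le\Delta:=\beta N$, and every $\frac14$-solution has $u_{N/4}>\theta\|x\|$.

*Proof.* The map $(t,r)\mapsto H(t-r)+r$ is convex and nondecreasing in $r$, so $\psi$ is convex. The vector $(H_j')_j$ is $(2+\alpha\sqrt N)$-Lipschitz in $x$. The matrix with columns $v_{j-1}-v_j-\nabla\rho(x)$ has norm at most $2+\alpha\sqrt N$. Smoothness now follows from (6).

We have $f\ge0$, $f(0)\le\beta N$, and $f(x^\circ)\le\beta(N/6+1)$. Since $H(t)\ge\max\{0,t-\frac12\}$, the first $N/4$ terms give $\psi(x)\ge5N/8-u_{N/4}$. If $u_{N/4}\le\theta\|x\|$, it follows that $f(x)\ge\beta(5N/8-\frac12)$. Hence $f(x)-f_*\ge\beta N/3$. ∎

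### F.2 Proof of Theorem 3

Take $\rho(x)=\theta\sqrt{1+\|x\|^2}$, so that $\psi$ is $10$-smooth. Take the largest admissible $N$ with $1+10N^2\le\kappa$. Let $e_1,\dots,e_n$ be orthonormal and orthogonal to all $v_j$, and let $\bar e$ be their mean. Set $a_i=A(e_i-\bar e)$, with $A=4\beta\sqrt{nN}/\theta^2$.

By (6), $\nabla f_i(x)$ is a linear combination of $x$, $\bar e$ and

$$y_i=e_i+\frac\beta A\sum_jH_j'\,(v_{j-1}-v_j).$$

Let $J$ be the largest index such that some $y_i$ produced so far has a nonzero $v_J$-component, with $J=0$ initially. A query raises $J$ by at most one. When $J\ge1$, it does so only if $u_J>\theta\|x\|$.

Put $m=M+1$, and suppose $J$ rises $2m+1$ times within one epoch. Normalize the queries that cause the last $2m$ of these rises. Let $B$ be the $2m\times2m$ matrix of their coordinates along the corresponding directions $v_J$. It is triangular, with diagonal entries above $\theta$, so $|\det B|>\theta^{2m}$. Also $\|B\|_F^2\le2m$.

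All queries of the epoch lie in an orthogonal sum $\mathrm{span}(y_1,\dots,y_n)\oplus W$ with $\dim W\le m$. Write a unit query as $\sum_i\lambda_iy_i+w$, with $w\in W$. The $e_i$-coordinates of the first summand show that $\sum_i\lambda_i^2\le1$. So that summand projects onto $\mathrm{span}(v_1,\dots,v_N)$ with norm at most $2\beta\sqrt{nN}/A=\theta^2/2$.

Hence $B$ is within squared Frobenius distance $m\theta^4/2$ of a matrix of rank at most $m$. Apply the AM–GM inequality separately to the $m$ largest and the $m$ smallest squared singular values of $B$:

$$|\det B|\le2^{m/2}(\theta^4/2)^{m/2}=\theta^{2m}.$$

This is a contradiction. So $J\le(2M+2)T$ after $T$ epochs, while Lemma 6 requires $J\ge N/4$. ∎

### F.3 Proof of Theorem 4

**The instance.** Define

$$\rho_J(x)=\max\Big\{\langle g,x\rangle-\tfrac12\|g\|^2:\ \|g\|\le1,\ \ |\langle g,v_j\rangle|\le\theta\ \text{for all }j\le J\Big\},\qquad \rho=\rho_N.$$

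The gradient of $\rho_J$ is the maximizer $g$, which is the projection of $x$ onto the feasible set. So $\rho$ satisfies the hypotheses of Lemma 6 with $\alpha=1$, and $\psi$ is $10N$-smooth. Take the largest admissible $N$ with $1+10N^3\le\kappa$.

Let $V=(v_1,\dots,v_N)$ be a uniformly random orthonormal frame. Let $a_1,\dots,a_{n-1}$ be independent, with density proportional to $e^{-\|a\|/A}$, where $A=2\beta nN$. Set $a_n=-\sum_{i<n}a_i$. Fix the tape, and hence the permutations. We may assume $T\le N$.

**A gated oracle.** Let $P_J$ be the projection onto the orthogonal complement of $v_1,\dots,v_J$. Say that $x$ *hits* $v_J$ if $u_J>\frac13\|P_{J-1}x\|$.

The gated oracle keeps a counter $J$, initially $1$. On a query $x$, it sets $J^+=J+1$ if $x$ hits $v_J$ and $J<N$, and $J^+=J$ otherwise. It evaluates (6) with $\rho_J$ in place of $\rho$ and with $H_j'=0$ for $j>J^+$. It then updates the counter to $J^+$.

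Call a query *regular* if $|u_k|\le\theta\|P_Jx\|$ for all $k>J$. We check that the gated answer to a regular query is correct.

- The maximizer $g$ for $\rho_J$ has $P_Jg$ parallel to $P_Jx$ and of norm at most one. So $g$ is feasible for $\rho_N$, and $\rho,\nabla\rho$ agree with $\rho_J,\nabla\rho_J$ at $x$.
- The unit vector along $P_Jx$ is feasible, which gives $\rho(x)\ge\|P_Jx\|-\frac12$. Hence $H_j'=0$ for $j\ge J+2$.
- If $x$ does not hit $v_J$, then $u_J\le\frac12\|P_Jx\|$, and $H_{J+1}'=0$ as well.

In the gated run, the event that the counter equals $j$ at a given time depends only on the $a_i$ and $v_1,\dots,v_j$. So does the history on that event. Given these data, each later $v_k$ is uniform on the unit sphere of the range of $P_j$.

By (F4), all queries and the output are regular, except with probability $2N(nT+1)e^{-d\theta^2/4}\le0.1$. It remains to bound the counter in the gated run.

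**Few hits per segment.** The visit to $f_n$ splits each epoch into two segments. The perturbations $a_i$ met within a segment are independent.

Fix a segment, a memory state $z$, and a counter value $J$. Run the segment from $(z,J)$, with $V$ and the $a_i$ drawn from their original laws. Let $Y_t$ be the $t$th answer minus $\mu x_t$. The queries are functions of the $Y_t$ alone.

Each $Y_t$ equals a fresh $a_i$ plus a vector of norm at most $2\beta N$ that is determined by $V$ and the earlier answers. Given $V$, the joint density of the $Y_t$ is therefore at most $\exp(2\beta Nn/A)=e$ times their density when they are replaced by independent copies of $a_1$.

Under the latter law, the queries are independent of $V$. Given the queries and $v_1,\dots,v_{j-1}$, (F4) shows that some query hits $v_j$ with probability at most $ne^{-d/36}\le e^{-d/40}$. So the segment started from $(z,J)$ raises the counter at least $k$ times with probability at most $e^{1-kd/40}$.

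Take $k=\lceil40S/d\rceil+1$. Apply a union bound over the $2T$ segments, the $2^S$ states and the $N$ counter values. Except with probability $0.1$, every segment of the actual gated run raises the counter fewer than $k$ times. The final counter is then at most $1+2kT$.

If $1+2kT<N/4$, a regular output has $u_{N/4}\le\theta\|x\|$. By Lemma 6, the method then succeeds with probability at most $0.2$.

Finally, Markov's inequality gives $\sum_{i<n}\|a_i\|\le10ndA$ with probability at least $0.9$. On this event we may take $\Lambda=22n^2d$. Averaging over the tape and conditioning on this event, we obtain a fixed instance on which the success probability is at most $2/9$. ∎
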